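# SECOND ORDER CONDITIONS OF THE $L_p$-OPTIMALITY FOR PROBLEMS LINEAR IN THE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an optimal control problem with endpoint constraints whose system is smooth in the state and affine in an unconstrained vector control. Dmitruk's no-gap quadratic conditions for its weak minimum are extended to the local minimum in the $L_p$-norm of the control, for every $1<p\le\infty$. Let $N$ be the largest integer smaller than $2+p'$, where $p'$ is the conjugate exponent. Only multipliers annihilating the Lie brackets of the control fields up to length $N$ are retained, and the brackets up to length $N/2$ enter the second variation as new controls. Nonnegativity of the resulting functional is necessary for a minimum, and its coercivity is equivalent to quadratic growth of the violation function. No normality or rank assumption is needed. For $p\ge2$ the order of growth is Dmitruk's; for $p<2$ it also contains iterated integrals of the control. Under a regularity condition on the brackets, the squared deviation of the state can serve as the order. Examples show that both bracket lengths are exact.

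**Keywords.** Singular extremal; Goh transformation; Lie bracket; Quadratic order; No-gap conditions; $L_p$-minimum.

**2020 Mathematics Subject Classification.** 49K15, 93B27.

## 1. Statement of the Problem and the Main Result

On a fixed interval $[0,T]$ we consider the following Problem A:

$$J:=\varphi_0(x(0),x(T))\to\min,\tag{1.1}$$

$$\varphi_i(x(0),x(T))\le0,\quad i=1,\dots,d_\varphi,\qquad \eta(x(0),x(T))=0\in\mathbb R^{d_\eta},\tag{1.2}$$

$$\dot x=f(t,x)+\sum_{i=1}^r u_iF_i(t,x),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^r.\tag{1.3}$$

The functions $\varphi_i,\eta$ are of class $C^2$, and $f,F_i$ are of class $C^\infty$ in $x$. The field $f$ and its $x$-derivatives are measurable and locally bounded. The fields $F_i$ and their $x$-derivatives are locally Lipschitz in $t$.

A *process* is a solution $w=(x,u)$ of (1.3) with $u\in L_1$. It is *admissible* if it satisfies (1.2). We fix an admissible process $\hat w=(\hat x,\hat u)$ with bounded $\hat u$ and assume that $J(\hat w)=0$.

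**Definition 1.1.** An *$L_p$-neighborhood* of $\hat w$ is the set of processes with $|x(0)-\hat x(0)|+\|u-\hat u\|_p<\varepsilon$. The process $\hat w$ is an *$L_p$-minimum* if $J\ge0$ for all admissible processes in such a neighborhood.

The case $p=\infty$ is the weak minimum. For it, Dmitruk [1, Theorem 1.2], [2] proved a pair of no-gap conditions based on the Goh transformation [3] and on the theory of [4]. The maximum of the second variations over all multipliers must be nonnegative on the critical cone, and its coercivity in the primitive of the control variation gives quadratic growth.

Several results go beyond the weak minimum.

- Dmitruk [5, 6] obtained no-gap conditions for the Pontryagin minimum, where the variations are uniformly bounded and small in $L_1$. They include an additional equality for the cubic terms of the Lagrange function, which is the counterpart of the case $N=3$ below. Bang-singular extremals are treated in [7].
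- For unbounded controls, the commutative case was studied by Gurman [8] and Dykhta [9] through a nonlinear change of variables.
- Chittaro and Stefani [10] gave sufficient conditions for a strong time-optimal minimum when the control fields generate a Lie algebra of constant dimension that is annihilated by the costate. Under their regularity assumption the brackets add no controls to the second variation.
- Necessary conditions involving iterated brackets are known for impulsive problems [11, 12].
- Boarotto [13] recently proved short-time minimality of abnormal sub-Riemannian curves under the Goh and strong Legendre conditions.

We know of no pair of no-gap conditions for the $L_p$-minimum with finite $p$. Our aim is to give one for each $p>1$.

**Multipliers.** Let $I$ be the set of active indices, including $0$. For $\lambda=(\alpha,\beta)$ put
$$l=\sum_{i\in I}\alpha_i\varphi_i+\beta\eta,\qquad H=\psi\Big(f+\sum u_iF_i\Big).$$
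Denote by $\Lambda$ the set of all $\lambda$ with $\alpha\ge0$ and $\sum\alpha_i+|\beta|=1$ for which there is a costate $\psi$ satisfying, along $\hat w$,
$$\dot\psi=-H_x,\qquad \psi(0)=l_{x_0},\qquad\psi(T)=-l_{x_T},\qquad H_u=0 .$$
The *violation function* of a process is $\sigma(w)=\sum_{i\in I}\varphi_i^++|\eta|$. On admissible processes it equals $J^+$.

**Brackets.** Let $\mathfrak g_m$ be the space of elements of degree at most $m$ in the free Lie algebra with generators $e_1,\dots,e_r$. Substituting $F_i(t,\cdot)$ for $e_i$ turns $z\in\mathfrak g_m$ into a vector field $F_z(t,\cdot)$, where $[X,Y]=Y_xX-X_xY$. Put
$$D^m(t,x)=\{F_z(t,x):z\in\mathfrak g_m\},$$
$$\Lambda_m=\{\lambda\in\Lambda:\ \psi(t)\perp D^m(t,\hat x(t))\ \text{ for all }t\}.$$
These sets of multipliers are compact. We have $\Lambda_1=\Lambda$, and $\Lambda_2$ is singled out by Goh's equality condition.

Given $1<p\le\infty$ and $1/p+1/p'=1$, define

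$$N=\lceil p'\rceil+1,\qquad M=\lfloor N/2\rfloor .\tag{1.4}$$

Thus $N$ is the largest integer smaller than $2+p'$. The first values are:

| $p$ | $\infty$ | $[2,\infty)$ | $[3/2,2)$ | $[4/3,3/2)$ | $[5/4,4/3)$ |
|---|---|---|---|---|---|
| $N$ | 2 | 3 | 4 | 5 | 6 |
| $M$ | 1 | 1 | 2 | 2 | 3 |

**The extended second variation.** Let $K_M$ be the cone of pairs $\bar w=(\bar x,\bar v)$, $\bar v\in L_\infty([0,T],\mathfrak g_M)$, such that

$$\dot{\bar x}=\Big(f+\sum\hat u_iF_i\Big)_x\bar x+F_{\bar v},\qquad \varphi_i'e(\bar x)\le0\ \ (i\in I),\qquad\eta'e(\bar x)=0 .\tag{1.5}$$

Here $e(\bar x)=(\bar x(0),\bar x(T))$, and all coefficients are taken along $\hat w$. Put

$$\Omega_M[\lambda](\bar w)=l''\big(e(\bar x),e(\bar x)\big)-\int_0^T\Big((H_{xx}\bar x,\bar x)+2\psi\,(F_{\bar v})_x\bar x\Big)dt,\tag{1.6}$$

and $\Omega_M[\Lambda_N]=\max_{\lambda\in\Lambda_N}\Omega_M[\lambda]$. These are the critical cone and the second variation of the problem in which each bracket of length at most $M$ has a control of its own. For $M=1$ they are the cone $K_0$ and the form $\Omega$ of [1].

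**The orders.** On $K_M$ we use the order of [1]:
$$\gamma(\bar w)=|\bar x(0)|^2+\int_0^T|\bar y|^2dt+|\bar y(T)|^2,\qquad\dot{\bar y}=\bar v,\quad\bar y(0)=0 .$$

To define its analogue for processes, regard $\mathfrak g_m$ as the free nilpotent group of step $m$ in exponential coordinates. Let $V_i$ be the left-invariant field equal to $e_i$ at $0$. The solution of

$$\dot\zeta=\sum v_iV_i(\zeta)\tag{1.7}$$

starting from $0$ is the *logarithmic signature* of step $m$ of the control $v$. Taking $m=M$ and $v=u-\hat u$, we set
$$\gamma_M(w)=|x(0)-\hat x(0)|^2+\int_0^T|\zeta|^2dt+|\zeta(T)|^2 .$$
For $M=1$ the function $\zeta$ is the primitive $y$ of $u-\hat u$, so $\gamma_1(w)=\gamma(w-\hat w)$. For $M=2$ it also contains the areas $\frac12\int_0^t(y_i\,dy_j-y_j\,dy_i)$.

**Theorem 1.2.** *Let $1<p\le\infty$, and let $N,M$ be given by (1.4).*

*a) If $\hat w$ is an $L_p$-minimum, then $\Lambda_N$ is nonempty and*
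$$\Omega_M[\Lambda_N](\bar w)\ge0\qquad\text{for all }\bar w\in K_M .$$

*b) The following two conditions are equivalent:*

*(i) $\Lambda_N$ is nonempty, and for some $c>0$ one has $\Omega_M[\Lambda_N](\bar w)\ge c\,\gamma(\bar w)$ on $K_M$;*

*(ii) for some $b>0$ one has $\sigma(w)\ge b\,\gamma_M(w)$ in an $L_p$-neighborhood of $\hat w$.*

*They imply that $\hat w$ is a strict $L_p$-minimum.*

For $p=\infty$ we recover, for data smooth in $x$, the main theorem of [1] together with the known restriction to Goh multipliers [1, Section 3], [14]. That case is not new, and [1] needs only $C^2$ data. For $2\le p<\infty$ the form, the cone and the order are still those of [1]. Replacing $\Lambda$ by $\Lambda_3$ then gives growth in a whole $L_2$-ball, with no bound on the control. For $p<2$ the second variation itself changes.

The proofs of necessity use only bounded controls. The $L_1$-residual of (1.3) may also be added to $\sigma$, as in [1]: by Gronwall's lemma, one can replace $x$ by the solution with the same $x(0)$ and $u$.

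Condition (i) requires positivity in every formal bracket direction, which can be too demanding when the brackets are linearly dependent. For that situation we use the order
$$\gamma'(x)=|x(0)|^2+\int_0^T|x|^2dt+|x(T)|^2 .$$
By [1, Section 7], it cannot be used without further assumptions. We call $\hat w$ *regular* (for the given $p$) if the following two conditions hold.

**(R1)** The dimension of $D^1(t,x)$ is constant near the graph of $\hat x$. For each $m\le M$, the dimension of $D^m(t,\hat x(t))$ does not depend on $t$.

**(R2)** If $\lambda\in\Lambda_N$, $z\in\mathfrak g_M$ and $F_z(t,\hat x(t))=0$, then $\psi(t)(F_z)_x(t,\hat x(t))=0$.

Condition (R2) plays the part of the divisor in [1, Section 7]. Both conditions hold if $D^1,\dots,D^M$ have constant dimensions near the graph. Indeed, the field in (R2) is then a combination of fields spanning $D^M$ with coefficients vanishing at $\hat x(t)$.

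**Theorem 1.3.** *Let $1<p\le\infty$, and let $\hat w$ be regular.*

*a) The following two conditions are equivalent:*

*(i′) $\Lambda_N$ is nonempty, and for some $c>0$ one has $\Omega_M[\Lambda_N](\bar w)\ge c\,\gamma'(\bar x)$ on $K_M$;*

*(ii′) for some $b>0$ one has $\sigma(w)\ge b\,\gamma'(x-\hat x)$ in an $L_p$-neighborhood of $\hat w$.*

*b) Suppose also that $D^M(t,\cdot)$ has constant dimension and is involutive near the graph of $\hat x$. Then these conditions are equivalent to strong growth: for some $b,\varepsilon>0$ the inequality in (ii′) holds for all processes with $\|x-\hat x\|_C<\varepsilon$.*

Part b) does not contain the theorem of [10], since we require coercivity in the bracket directions too.

**Example 1.** For an integer $m\ge3$, minimize $x_3(T)$ subject to
$$\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_1^2+x_2^2+x_1^{m-1}u_2,\qquad x(0)=0,\quad x_1(T)=x_2(T)=0 .$$
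At $\hat w=0$ the multiplier is unique, with $\psi=(0,0,-\alpha_0)$ and $\alpha_0>0$. The brackets of length $j$, $2\le j\le m$, span the multiples of $x_1^{m-j}\partial_3$. Hence $\Lambda_N$ is nonempty exactly when $N<m$. In that case $M\le m-2$, the process is regular, and $\Omega_M=2\alpha_0\gamma'$ on $K_M$.

By Theorems 1.2 a) and 1.3, $\hat w$ is an $L_p$-minimum if and only if $p'\le m-2$. The usual second variation is the same for all $m$. Thus the length $N$ can be neither increased in the necessary condition nor decreased in the sufficient one.

The numbers (1.4) come from the following scaling. A control loop of length $\theta$ and duration $\delta$ is small in $L_p$ if $\delta\gg\theta^{p'}$. It contributes $\delta\theta^2$ to $\int|y|^2dt$, and it can move the state by $\theta^m$ along a bracket of length $m$. This displacement dominates the quadratic terms if $m<2+p'$. Its square does so if $2m<2+p'$.

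Fast loops of small $L_p$-norm were used by Boarotto and Lerario [15] to study endpoint maps. The use of interpolation inequalities to relate the norm of the control to the length of the relevant brackets comes from the work of Beauchard and Marbach on controllability [16, 17]; see also [18]. The coordinates in Section 3 are a time-dependent form of the privileged coordinates of [19].

## 2. Reduction of the Problem

**2.1. Removal of the drift.** Let $\Upsilon_t$ be the flow of $f+\sum\hat u_iF_i$, normalized by $\Upsilon_0(x)=\hat x(0)+x$. Replace the state by its preimage under $\Upsilon_t$, and put $v=u-\hat u$. The system becomes

$$\dot x=g(t,x)v=\sum v_ig_i(t,x),\qquad g_i=\Upsilon_t^*F_i,\tag{2.1}$$

with the reference process $x=0$, $v=0$. We keep the notation $\varphi_i,\eta$ for the transformed endpoint functions and write $g_z=\Upsilon_t^*F_z$.

The costate is now a constant covector $\psi=l_{x_0}=-l_{x_T}$. The sets $\Lambda_m$ and conditions (R1), (R2) are preserved, and $\gamma'$ is replaced by an equivalent order. The form (1.6) is the Hessian of $l(x(0),x(T))$ as a function of the initial point and the control of the extended system (cf. [1, Section 6.3]). It is therefore preserved as well, and we have

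$$\dot{\bar x}=g_{\bar v}(t,0),\qquad\Omega_M[\lambda](\bar w)=l''(e(\bar x),e(\bar x))-2\int_0^T\psi\,(g_{\bar v})_x(t,0)\,\bar x\,dt .\tag{2.2}$$

Call a function of $(t,x)$ *tame* if it is $C^\infty$ in $x$ near $0$, and if it and all its $x$-derivatives are Lipschitz in $t$. The fields $g_z$ are tame. For almost every $t$, a tame function has a $t$-derivative at all $x$. This derivative commutes with the $x$-derivatives, and the chain rule holds along absolutely continuous curves.

Let $\mathcal H=\mathbb R^n\times L_2^n\times\mathbb R^n$. We identify a function $x$ with the triple $(x(0),x(\cdot),x(T))$, so that $\gamma'(x)=\|x\|_{\mathcal H}^2$. The rest of the paper rests on the following statement about system (2.1).

**Theorem 2.1.** *Let $\hat w$ be regular.*

*a) If $\hat w$ is an $L_p$-minimum, then $\Lambda_N\ne\varnothing$ and $\Omega_M[\Lambda_N]\ge0$ on $K_M$.*

*b) Suppose in addition that $\sigma(w)\ge b\,\Gamma(x)$ in an $L_p$-neighborhood, where $b>0$ and $\Gamma$ is a continuous nonnegative quadratic form on $\mathcal H$. Then $\Omega_M[\Lambda_N](\bar w)\ge c\,\Gamma(\bar x)$ on $K_M$ for some $c>0$.*

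*c) Condition (i′) implies (ii′). Under the assumption of Theorem 1.3 b), it implies strong growth.*

Theorem 1.3 follows at once. Indeed, strong growth implies (ii′) by Gronwall's lemma, and (ii′) implies an $L_p$-minimum.

**2.2. Derivation of Theorem 1.2.** Add to (2.1) the state $\zeta\in\mathfrak g_M$, with equation (1.7) and the constraint $\zeta(0)=0$. For $z\in\mathfrak g_M$, the corresponding bracket of the enlarged system equals $(g_z(t,0),z)$ at the origin. So the enlarged problem is regular.

Since $\zeta(T)$ is free, the costate of $\zeta$ and the multiplier of the new constraint vanish. Thus $\Lambda_N$ and $\Omega_M$ do not change, and the elements of $K_M$ merely acquire the component $\bar\zeta=\bar y$. Part a) now follows from Theorem 2.1 a).

Integration by parts in (2.2) gives $\gamma'(\bar x,\bar y)\le C\gamma(\bar w)$. Hence (i) implies (i′) for the enlarged problem. Theorem 2.1 c) then yields $\sigma\ge b\,\gamma'(x,\zeta)\ge b\,\gamma_M(w)$, which is (ii).

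Conversely, assume (ii). Since $\gamma_M$ vanishes only at $\hat w$, this process is a strict $L_p$-minimum. Consider a nearby process of the enlarged system, with arbitrary small $\zeta(0)$. The signature of its control is $\zeta(0)^{-1}\zeta(t)=\zeta(t)+O(|\zeta(0)|)$. Therefore
$$\Gamma(x,\zeta):=|x(0)|^2+\int_0^T|\zeta|^2dt+|\zeta(T)|^2\le2\gamma_M(w)+C|\zeta(0)|^2\le C'\big(\sigma(w)+|\zeta(0)|\big).$$
The right side is bounded by a multiple of the violation function of the enlarged problem. Since $\Gamma(\bar x,\bar y)=\gamma(\bar w)$, Theorem 2.1 b) gives (i). $\square$

From now on, we consider system (2.1) and assume that $\hat w$ is regular.

**2.3. The space of variations.** Let $\mathcal X$ be the closure in $\mathcal H$ of the space of solutions $\bar x$ of (2.2) with bounded $\bar v$. It contains every absolutely continuous function with $\dot x(t)\in D^M(t,0)$ a.e.

Let $\mathcal J$ be the linear space of *jump variations*

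$$\bar x(t)=\bar x_0+\sum_{t_j<t}g_{z_j}(t_j,0),\qquad0\le t_1<\dots<t_q<T,\quad z_j\in\mathfrak g_M .\tag{2.3}$$

Spreading each jump over a short interval shows that $\mathcal J\subset\mathcal X$. Taking $z_j=\int_{t_j}^{t_{j+1}}\bar v\,dt$ for a fine partition shows that $\mathcal J$ is dense in $\mathcal X$.

Let $K$ be the set of $\bar x\in\mathcal X$ satisfying the endpoint relations in (1.5). By item 1 of the Appendix, both $\mathcal J\cap K$ and the set of state components of $K_M$ are dense in $K$.

## 3. Nonlinear Goh Transformation

**3.1. The coordinates.** By (R1), the spaces $D^m(t,0)$, $m\le M$, form a flag of continuous vector bundles over $[0,T]$. Hence there are weights $1\le\nu_1\le\dots\le\nu_k\le M$ and fields
$$Y_a=g_{z_a(t)},\qquad z_a(t)\in\mathfrak g_{\nu_a},$$
such that, for each $m\le M$, the vectors $Y_a(t,0)$ with $\nu_a\le m$ form a basis of $D^m(t,0)$. Complete them to a basis of $\mathbb R^n$ by the columns of a matrix $E(t)$. By approximation we may take $z_a$ and $E$ smooth in $t$. By (R1), the fields of weight $1$ span $D^1(t,x)$ for all small $x$.

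For fixed $t$, introduce coordinates $(s,\xi)\in\mathbb R^k\times\mathbb R^{n-k}$ by

$$x=\Theta_s(E\xi),\qquad\Theta_s=e^{s_1Y_1}\circ\dots\circ e^{s_kY_k}.\tag{3.1}$$

They are tame functions of $(t,x)$ that vanish at $x=0$. We denote by $X^a$ and $X^\xi$ the components of a vector field $X$ in these coordinates.

In this section and in Section 5, $y$ stands for the group of coordinates $s_a$ of weight $1$. The corresponding flows are the outermost ones in (3.1). So at $y=0$ we have $Y_a=\partial/\partial s_a$ whenever $\nu_a=1$, and consequently

$$g_i^a=0\quad(\nu_a\ge2),\qquad g_i^\xi=0\qquad\text{at }y=0 .\tag{3.2}$$

Give the monomial $s^\omega$ the weight $\sum\omega_a\nu_a$. We write $\operatorname{ord}h\ge j$ if the Taylor series of $h(s)$ at $0$ has no terms of weight less than $j$. For $j\ge0$ this implies
$$|h(s)|\le C[s]^j,\qquad\text{where }[s]=\max_a|s_a|^{1/\nu_a}.$$

For $\lambda\in\Lambda_N$ put
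$$\Psi(t,x)=\psi E(t)\,\xi(t,x),\qquad\Pi(t)=\Psi_{xx}(t,0).$$
Since $\psi\perp D^M(t,0)$, we have $\Psi_x(t,0)=\psi$. For a field $X$, let $h_X=\Psi_xX=\psi EX^\xi$, regarded as a function of $(s,\xi)$.

**Lemma 3.1.** *Let $X=g_z(t,\cdot)$, where $z\in\mathfrak g_m$ and $m\le M$. Then, at $\xi=0$,*

$$\operatorname{ord}X^a\ge\nu_a-m,\qquad\operatorname{ord}X^\xi\ge M+1-m,\tag{3.3}$$

*and for every $\lambda\in\Lambda_N$,*

$$\operatorname{ord}h_X\ge N+1-m,\qquad\operatorname{ord}\partial_\xi h_X\ge M+1-m .\tag{3.4}$$

*Proof.* Consider the pulled-back fields
$$X_s=\Theta_s^*X,\qquad Z_{a,s}=(e^{s_kY_k})^*\cdots(e^{s_{a+1}Y_{a+1}})^*Y_a .$$
Differentiating (3.1), we obtain

$$X_s(E\xi)=\sum_aX^a(s,\xi)\,Z_{a,s}(E\xi)+EX^\xi(s,\xi).\tag{3.5}$$

The Taylor series of $(e^{sY})^*$ is $e^{s\operatorname{ad}Y}$. Hence a Taylor coefficient of weight $j$ in $X_s$ is a field $g_{z'}$ with $z'\in\mathfrak g_{m+j}$. The same holds for $Z_{a,s}$ with $\nu_a$ in place of $m$.

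Set $\xi=0$ and write (3.5) in the basis $Y_1(0),\dots,Y_k(0),E$. Give the columns of $E$ the weights $\nu_j=M+1$, $j>k$. The $j$-th component of $X_s(0)$ has order at least $\nu_j-m$. The matrix $\mathcal Z(s)$ with columns $Z_{a,s}(0)$ and $E$ satisfies
$$\mathcal Z(0)=\mathrm{Id},\qquad\operatorname{ord}\mathcal Z_{ja}\ge\nu_j-\nu_a .$$
The last property is preserved by sums and products of matrices. It is therefore inherited by $\mathcal Z^{-1}$, whose Taylor series is $\sum_i(\mathrm{Id}-\mathcal Z)^i$. Applying $\mathcal Z^{-1}$ to $X_s(0)$ gives (3.3).

Now multiply (3.5) by $\psi$:

$$h_X=\psi X_s(E\xi)-\sum_aX^a\,\psi Z_{a,s}(E\xi).\tag{3.6}$$

Since $\psi\perp D^N(t,0)$, we have
$$\operatorname{ord}\psi X_s(0)\ge N+1-m,\qquad\operatorname{ord}\psi Z_{a,s}(0)\ge N+1-\nu_a .$$
Together with (3.3), this proves the first estimate in (3.4).

By (R2), for the fixed $t$ there is a matrix $S$ such that $\psi(g_{z'})_x(0)=g_{z'}(0)^{\top}S$ for all $z'\in\mathfrak g_M$. Differentiate (3.6) in $\xi$ at $\xi=0$, and compute modulo terms of order at least $M+1-m$.

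The terms containing $\partial_\xi X^a$ drop out, because $N+1-\nu_a\ge M+1$. The covector $\psi(X_s)_x(0)$ may be replaced by $X_s(0)^\top S$. The covector $\psi(Z_{a,s})_x(0)$ differs from $Z_{a,s}(0)^\top S$ by terms of order at least $M+1-\nu_a$, and it is multiplied by $X^a$, which has order at least $\nu_a-m$. Thus, by (3.5) and (3.3),
$$\partial_\xi h_X\equiv\Big(X_s(0)-\sum_aX^aZ_{a,s}(0)\Big)^{\top}SE=(EX^\xi)^{\top}SE\equiv0 .\qquad\square$$

**Corollary 3.2.** *Near $x=0$, uniformly in $t$ and $\lambda\in\Lambda_N$,*

$$\begin{aligned}|g_i^a|&\le C|y|\big([s]^{\nu_a-2}+|\xi|\big)\qquad(\nu_a\ge2),\\ |g_i^\xi|&\le C|y|\big([s]^{M-1}+|\xi|\big),\\ |\Psi_xg_i|&\le C|y|\big([s]^{N-1}+|\xi|\,[s]^{M-1}+|\xi|^2\big).\end{aligned}\tag{3.7}$$

*Moreover,*

$$\psi\,(g_z)_x(t,0)=-\,g_z(t,0)^{\top}\Pi(t)\qquad\text{for all }z\in\mathfrak g_M .\tag{3.8}$$

*Proof.* By (3.2), each function $h$ estimated in (3.7) vanishes at $y=0$. Hence $h=\sum_{\nu_b=1}s_bh_b$, where $h_b$ is the mean of $\partial h/\partial s_b$ along the segment joining $0$ to $y$. Passing from $h$ to $h_b$ lowers the orders in Lemma 3.1 by at most one. Expanding $h_b$ in $\xi$ and using that lemma with $m=1$, we get (3.7).

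Let $X=g_z$, $z\in\mathfrak g_M$. By (3.4), at $\xi=0$ we have $\operatorname{ord}h_X\ge M+1$ and $\operatorname{ord}\partial_\xi h_X\ge1$. So the differential of $\Psi_xX$ vanishes at $x=0$, which is (3.8). $\square$

**3.2. The second variation.** For $\lambda\in\Lambda_N$ define on $\mathcal H$ the quadratic form

$$Q[\lambda](x)=l''(e(x),e(x))+(\Pi(T)x(T),x(T))-(\Pi(0)x(0),x(0))-\int_0^T(\dot\Pi x,x)\,dt .\tag{3.9}$$

These forms depend linearly on $\lambda$ and are uniformly bounded. By (2.2) and (3.8), for $\bar w\in K_M$,
$$\Omega_M[\lambda](\bar w)=l''(e(\bar x),e(\bar x))+2\int_0^T(\Pi\dot{\bar x},\bar x)\,dt=Q[\lambda](\bar x).$$

Put $Q[\Lambda_N]=\max_{\lambda\in\Lambda_N}Q[\lambda]$. In view of Section 2.3, each inequality for $\Omega_M[\Lambda_N]$ in Theorem 2.1 is equivalent to the same inequality for $Q[\Lambda_N]$ on $K$, and also on $\mathcal J\cap K$.

## 4. Proof of the Necessity

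Define the subspace
$$\mathcal V=\Big\{(a,a+d):\ a\in\mathbb R^n,\ d\in\operatorname{span}\bigcup_tD^N(t,0)\Big\}\subset\mathbb R^{2n}.$$
Let $G=\big((\varphi_i)_{i\in I},\eta\big)$. Then $\Lambda_N$ is exactly the set of normalized $\lambda$ with $\alpha\ge0$ and $\lambda G'\perp\mathcal V$.

Fix a jump variation (2.3), and put $X_j=g_{z_j}(t_j,\cdot)$ and
$$P=\Big(0,\ \sum_j(X_j)_x(0)\big(\bar x(t_j)+\tfrac12X_j(0)\big)\Big)\in\mathbb R^{2n}.$$
Note that $\bar x(t_j)$ is the value before the jump.

**Lemma 4.1.** *Let $B$ be a closed ball in $\mathcal V$. For small $\tau>0$ and $\kappa\in B$, there are processes $(x,v)$ with bounded controls whose endpoints are continuous in $\kappa$ and which satisfy, uniformly in $\kappa$ as $\tau\to0$,*
$$|x(0)|+\|v\|_p\to0,\qquad x/\tau\to\bar x\ \text{ in }\mathcal H,$$

$$e(x)=\tau e(\bar x)+\tau^2(P+\kappa)+o(\tau^2).\tag{4.1}$$

*Proof.* Adding points $t_j$ with $z_j=0$, we may assume that the spaces $D^N(t_j,0)$ span all the $D^N(t,0)$. Then
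$$\kappa=\Big(\kappa_0,\ \kappa_0+\sum_jg_{\kappa_j}(t_j,0)\Big),$$
where $\kappa_0\in\mathbb R^n$ and $\kappa_j\in\mathfrak g_N$ depend linearly on $\kappa$.

Choose $\vartheta$ with $N-2<\vartheta<p'$, and put $\theta=\tau^{2/N}$, $\delta=\theta^{\vartheta}$. Since $1+\vartheta>N-1\ge N/2$, we have

$$\theta\,\delta^{-1/p'}\to0,\qquad\theta^{N+1}+\delta\theta^2=o(\tau^2),\qquad\delta\theta=o(\tau).\tag{4.2}$$

Put $Z_j=\tau z_j+\tau^2\kappa_j\in\mathfrak g_N$. Because $2M\le N$, the component of degree $m$ of $Z_j$ is $O(\theta^m)$. By item 2 of the Appendix, there is a control $v^j$ on $\Delta_j=[t_j,t_j+\delta]$, continuous in $\kappa$, whose logarithmic signature of step $N$ is $Z_j$ and which satisfies $|v^j|\le C\theta/\delta$. Extend it by zero. Then
$$\|v^j\|_1\le C\theta,\qquad\|v^j\|_p\le C\theta\,\delta^{-1/p'} .$$

The dependence of $g$ on time produces the error
$$d=\sum_j\int_{\Delta_j}\big(g(t,0)-g(t_j,0)\big)v^j\,dt=O(\delta\theta).$$
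This vector belongs to the span of all $g_i(t,0)$, which is the range of the map $v\mapsto\int_0^Tg(t,0)v\,dt$ on $L_\infty$. A fixed linear right inverse of that map gives a control $v^0$ with

$$\int_0^Tg(t,0)v^0dt=-d,\qquad\|v^0\|_\infty=O(\delta\theta)=o(\tau).\tag{4.3}$$

Take $v=v^0+\sum_jv^j$ and $x(0)=\tau\bar x_0+\tau^2\kappa_0$. Then $\|v\|_p\to0$ and $\|x\|_C=O(\theta)$.

On $\Delta_j$, compare $x$ with the solution of the frozen equation $\dot{\tilde x}=g(t_j,\tilde x)v^j$, $\tilde x(t_j)=x(t_j)$. Gronwall's lemma gives $|x-\tilde x|\le C\delta\theta$. We also have
$$g(t,x)-g(t_j,x)=g(t,0)-g(t_j,0)+O(\delta\theta)\qquad\text{on }\Delta_j .$$
Substituting these estimates into the equation for $x-\tilde x$, we obtain
$$x(t_j+\delta)=\tilde x(t_j+\delta)+\int_{\Delta_j}\Big[\big(g(t,0)-g(t_j,0)\big)v^j+g(t,0)v^0\Big]dt+O(\delta\theta^2).$$

By item 3 of the Appendix, $\tilde x(t_j+\delta)$ differs by $O(\theta^{N+1})$ from the image of $x(t_j)$ under the time-one flow of $g_{Z_j}(t_j,\cdot)$. This field is of size $O(\tau)$. Hence, by (4.2),
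$$\tilde x(t_j+\delta)=x(t_j)+\tau X_j(x(t_j))+\tau^2\Big(\tfrac12(X_j)_x(0)X_j(0)+g_{\kappa_j}(t_j,0)\Big)+o(\tau^2).$$

Outside the intervals $\Delta_j$ we have $\dot x=g(t,x)v^0=o(\tau)$. Induction on $j$ now shows that $x=\tau\bar x+o(\tau)$ uniformly outside their interiors. The intervals themselves contribute $O(\delta\theta^2)=o(\tau^2)$ to $\int|x|^2dt$. Thus $x/\tau\to\bar x$ in $\mathcal H$.

It follows that $\dot x=g(t,0)v^0+o(\tau^2)$ outside the $\Delta_j$, and that
$$\tau X_j(x(t_j))=\tau X_j(0)+\tau^2(X_j)_x(0)\,\bar x(t_j)+o(\tau^2).$$
Add up all the increments of $x$. The integral terms cancel by (4.3), and (4.1) remains. $\square$

Now let $\bar x\in\mathcal J\cap K$, and put $\chi=G'P+\frac12G''(e(\bar x),e(\bar x))$. For the processes of Lemma 4.1,

$$G(e(x))=\tau G'e(\bar x)+\tau^2(\chi+G'\kappa)+o(\tau^2).\tag{4.4}$$

The first term has nonpositive $\varphi$-components and zero $\eta$-component.

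For $\lambda\in\Lambda_N$, formula (3.8) gives
$$l'P=\sum_j\Big(\Pi(t_j)X_j(0),\ \bar x(t_j)+\tfrac12X_j(0)\Big).$$
This is half the sum of the jumps of $(\Pi\bar x,\bar x)$. Comparing with (3.9), we find

$$\lambda\chi=\tfrac12Q[\lambda](\bar x).\tag{4.5}$$

*Proof of Theorem 2.1 a).* Suppose the assertion fails. Then there is $\bar x\in\mathcal J\cap K$ such that no $\lambda\in\Lambda_N$ satisfies $\lambda\chi\ge0$. If $\Lambda_N$ is empty, we take $\bar x=0$.

First, $\eta'\mathcal V=\mathbb R^{d_\eta}$. Otherwise $\Lambda_N$ would contain a pair $\pm(0,\beta)$, and one of its members would satisfy $\lambda\chi\ge0$.

Next, the affine space $\chi+G'\mathcal V$ meets the convex set $\{(a,0):a_i<0,\ i\in I\}$. Otherwise a separating functional would give $\lambda\ne0$ with $\alpha\ge0$, $\lambda G'\perp\mathcal V$ and $\lambda\chi\ge0$. Let $\kappa_*\in\mathcal V$ correspond to a common point.

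Let $R:\mathbb R^{d_\eta}\to\mathcal V$ be a linear right inverse of $\eta'$. Apply Lemma 4.1 with $\kappa=\kappa_*+R\omega$, where $\omega$ ranges over a small closed ball about $0$. By (4.4), for small $\tau$ we have $\varphi_i(e(x))<0$ for all $i\in I$, and
$$\tau^{-2}\eta(e(x))=\omega+o(1)$$
uniformly in $\omega$. By Brouwer's theorem, $\eta(e(x))=0$ for some $\omega$. The inactive constraints hold by continuity. So every $L_p$-neighborhood contains an admissible process with $J<0$, a contradiction. $\square$

*Proof of Theorem 2.1 b).* Let $\bar x\in\mathcal J\cap K$. If $\Gamma(\bar x)=0$, the required inequality follows from a). Assume that $\Gamma(\bar x)>0$.

Let $\Lambda^\circ$ be the convex compact set $\{0\le\alpha_i\le1,\ |\beta|\le1\}$, so that $\sigma=\max_{\lambda\in\Lambda^\circ}\lambda G$. Apply the inequality $\sigma\ge b\,\Gamma$ to the processes of Lemma 4.1, divide by $\tau^2$, and let $\tau\to0$. By (4.4),
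$$\max_{\lambda\in\Lambda^\circ}\lambda(\chi+G'\kappa)\ge b\,\Gamma(\bar x)\qquad\text{for all }\kappa\in\mathcal V .$$

As in [1, Section 3], we use the minimax theorem. It yields $\lambda\in\Lambda^\circ$ with $\lambda G'\perp\mathcal V$ and $\lambda\chi\ge b\,\Gamma(\bar x)>0$. Normalizing this $\lambda$ and using (4.5), we get
$$Q[\Lambda_N](\bar x)\ge\frac{2b}{|I|+1}\,\Gamma(\bar x).\qquad\square$$

## 5. Proof of the Sufficiency

Consider a process with $|x(0)|+\|v\|_p\le\varepsilon$, where $\varepsilon$ is small, and put $\tau=\|x\|_{\mathcal H}$. By Gronwall's lemma,

$$\|x\|_C+\tau\le C\varepsilon .\tag{5.1}$$

We may assume that $0<\tau\le1$. Let $s(t),\xi(t)$ be the coordinates (3.1) of $x(t)$. All constants below are independent of the process, of $\varepsilon$, and of $\lambda\in\Lambda_N$.

**Lemma 5.1.** *Along such a process,*

$$\int_0^T|g^\xi|\,|v|\,dt\le C\varepsilon\tau,\qquad\int_0^T|\Psi_xg|\,|v|\,dt\le C\varepsilon\tau^2 .\tag{5.2}$$

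*Proof.* If $p=\infty$, then $N=2$ and $M=1$. In this case (3.7) gives $|g^\xi|\le C|x|$ and $|\Psi_xg|\le C|x|^2$, and (5.2) follows.

Let $p<\infty$. Decreasing $p$ without changing $N$, we may assume that $p'=N-1\ge2$. Put $\rho=\tau^{2/(N+1)}$. Since $M\le(N+1)/2\le M+1$,

$$\rho^{M+1}\le\tau\le\rho^M,\qquad\rho^{N+1}=\tau^2,\qquad\tau^{2/p'}=\rho^{1+2/p'} .\tag{5.3}$$

From $|\dot x|\le C|v|$ and Hölder's inequality,
$$|x(t)|^{1+2/p'}\le|x(0)|^{1+2/p'}+C\int_0^T|x|^{2/p'}|v|\,dt\le C\tau^{2/p'} .$$
Thus $\|x\|_C\le C\rho$. Since $|y|\le C|x|$, it follows that

$$\int_0^T|y|\,|v|\,dt\le C\varepsilon\|x\|_{p'}\le C\varepsilon\,\|x\|_C^{1-2/p'}\tau^{2/p'}\le C\varepsilon\rho^2 .\tag{5.4}$$

Put $\mu=\max\{\rho,\max_t[s(t)]\}$ and $\xi_*=\max_t|\xi(t)|$. For small $\varepsilon$ we have $\mu\le1$. The coordinates vanish at $x=0$ for all $t$, so their partial $t$-derivatives are $O(|x|)$. Hence
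$$\dot s_a=g^av+O(|x|),\qquad\dot\xi=g^\xi v+O(|x|),$$
and the initial values are $O(\tau)$.

By (3.7) and (5.4), $\xi_*\le C\tau+C\varepsilon\rho^2(\mu^{M-1}+\xi_*)$. For small $\varepsilon$ this gives

$$\xi_*\le C\big(\tau+\rho^2\mu^{M-1}\big)\le C\mu^M .\tag{5.5}$$

In the same way, for $\nu_a\ge2$,
$$|s_a(t)|\le C\tau+C\rho^2\big(\mu^{\nu_a-2}+\xi_*\big)\le C\rho^2\mu^{\nu_a-2}.$$
For $\nu_a=1$ we already know that $|s_a|\le C\rho$.

If $\mu>\rho$, then $\mu^{\nu_a}=|s_a(t)|$ for some $a$ and $t$, and these bounds give $\mu\le C\rho$. So $\mu\le C\rho$ in all cases, and then $\xi_*\le C\tau$ by (5.5) and (5.3).

By (3.7) and (5.4), the two integrals in (5.2) are now bounded by
$$C\varepsilon\rho^2\big(\rho^{M-1}+\tau\big)\qquad\text{and}\qquad C\varepsilon\rho^2\big(\rho^{N-1}+\tau\rho^{M-1}+\tau^2\big),$$
respectively. It remains to apply (5.3). $\square$

*Proof of Theorem 2.1 c).* By Section 3.2, $Q[\Lambda_N]\ge c\,\gamma'$ on $K$. If $\sigma(w)\ge\tau^2$, there is nothing to prove, so assume that $\sigma(w)\le\tau^2$.

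*Step 1: expansion of the Lagrange function.* For $\lambda\in\Lambda_N$,
$$\Psi=\psi x+\tfrac12(\Pi x,x)+O(|x|^3),\qquad\Psi_t=\tfrac12(\dot\Pi x,x)+O(|x|^3).$$
Insert these expansions into the identity
$$\Psi(T,x(T))-\Psi(0,x(0))=\int_0^T(\Psi_t+\Psi_xg\,v)\,dt .$$
By (5.1) and (5.2),
$$\psi x(0)-\psi x(T)=\tfrac12\Big((\Pi x,x)\Big|_0^T-\int_0^T(\dot\Pi x,x)\,dt\Big)+O(\varepsilon\tau^2).$$
The left side equals $l'e(x)$. Since $l\le\sigma$ and $l(0)=0$, we obtain

$$\sigma(w)\ge l(e(x))=\tfrac12Q[\lambda](x)+o(1)\,\tau^2 ,\tag{5.6}$$

where $o(1)\to0$ as $\varepsilon\to0$, uniformly in $w$ and $\lambda$.

*Step 2: approximation by a critical variation.* Let $\pi(t)$ be the $x$-derivative of $\xi(t,x)$ at $x=0$. Let $Y(t)$ be the matrix with columns $Y_a(t,0)$. Then
$$\pi E=\mathrm{Id},\qquad\pi Y=0,\qquad\ker\pi=D^M(t,0).$$
Along the process,
$$x=Ys+E\xi+O(|x|^2),\qquad\dot\xi=\dot\pi\,(Ys+E\xi)+g^\xi v+O(|x|^2).$$

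Define $\tilde\xi$ and $\tilde x$ by
$$\dot{\tilde\xi}=\dot\pi\,(Ys+E\tilde\xi),\qquad\tilde\xi(0)=\xi(0),\qquad\tilde x=Ys+E\tilde\xi .$$
By (5.1), (5.2) and Gronwall's lemma, $\|\tilde\xi-\xi\|_C\le C\varepsilon\tau$. Hence $\|\tilde x-x\|_{\mathcal H}\le C\varepsilon\tau$.

The function $\tilde x$ is absolutely continuous and satisfies $\pi\tilde x=\tilde\xi$. Differentiating this equality gives $\pi\dot{\tilde x}=0$. Therefore $\tilde x\in\mathcal X$.

Since $\sigma(w)\le\tau^2$, the function $x$ violates the endpoint relations in (1.5) by $O(\tau^2)$. So $\tilde x$ violates them by $O(\varepsilon\tau)$. By item 1 of the Appendix, there is $\bar x\in K$ with $\|\bar x-x\|_{\mathcal H}\le C\varepsilon\tau$.

*Step 3: conclusion.* Choose $\lambda\in\Lambda_N$ with $Q[\lambda](\bar x)\ge c\,\gamma'(\bar x)$. Then $Q[\lambda](x)\ge(c-C\varepsilon)\tau^2$. For small $\varepsilon$, (5.6) gives $\sigma(w)\ge\frac c4\tau^2$. This proves (ii′).

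*Step 4: the involutive case.* Suppose that $D^M$ has constant dimension and is involutive. The flows $\Theta_s$ then preserve $D^M$. So in (3.5) the vectors $X_s(E\xi)$ and $Z_{a,s}(E\xi)$ lie in $D^M(t,E\xi)$, while the columns of $E$ span a complement of this space. Hence $g^\xi\equiv0$ and $\Psi_xg\equiv0$.

Thus (5.2) holds for every control. Steps 1–3 used only (5.1) and (5.2), so they apply to all processes with $\|x\|_C\le\varepsilon$. $\square$

This completes the proofs of Theorems 2.1, 1.2 and 1.3.

## 6. On the New Controls and the Choice of the Order

Example 1 concerned the number $N$. The next example shows that $M$ is exact too. In particular, the usual second variation can be inadequate even when the costate annihilates all the brackets.

**Example 2.** For an integer $k\ge2$, minimize $x_4(T)$ subject to
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1^{k-1}u_2,\qquad\dot x_4=x_1^2+x_2^2-x_3^2,$$
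$$x(0)=0,\qquad x_1(T)=x_2(T)=0 .$$
At $\hat w=0$ the multiplier is unique, with $\psi=(0,0,0,-\alpha_0)$ and $\alpha_0>0$. No bracket of the control fields has an $x_4$-component. So $\Lambda_N=\Lambda$ for all $N$, the process is regular, and
$$\Omega_M=2\alpha_0\int_0^T(\bar x_1^2+\bar x_2^2-\bar x_3^2)\,dt .$$

If $M<k$, then $\bar x_3=0$ on $K_M$, and (i′) holds. If $M\ge k$, the bracket $\operatorname{ad}_{F_1}^{k-1}F_2=(k-1)!\,\partial_3$ supplies a control for $\bar x_3$, and $\Omega_M$ takes negative values on $K_M$. Therefore $\hat w$ is an $L_p$-minimum if and only if $M<k$, that is, $p'\le2k-2$.

One might hope to characterize growth of the original order $\gamma_1$ for all $p$ in terms of $\Lambda_N$, $K_M$ and $\Omega_M$. This is impossible.

**Example 3.** In Example 2 take $k=2$, and replace $-x_3^2$ by $\pm x_3^4$. The objects $\Lambda_N$, $K_M$, $\Omega_M$ are the same for both signs. With the plus sign, $J\ge\gamma_1(w)$ for every admissible process.

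Now take the minus sign and $p<6/5$, so that $p'>6$. Choose $6<\vartheta<p'$. Let $(x_1,x_2)$ run around a square of side $\theta$ at constant speed during the time $[0,\theta^\vartheta]$, and then remain at the origin. Then $\|u\|_p=O(\theta^{1-\vartheta/p'})\to0$, whereas
$$J=O(\theta^{2+\vartheta})-(T+o(1))\,\theta^8<0 .$$
So $\hat w$ is not an $L_p$-minimum.

Thus a no-gap theory of this kind, valid for all $p$, needs an order that also measures the motion along brackets, as $\gamma_M$ and $\gamma'$ do.

## 7. Appendix

**1. Density and the Hoffman estimate** (cf. [1, Lemma 2.3 and Section 8]). *If $X$ is a dense subspace of $\mathcal X$, then $X\cap K$ is dense in $K$. Moreover, for all $x\in\mathcal X$,*
$$\operatorname{dist}(x,K)\le C\Big(\sum_{i\in I}\big(\varphi_i'e(x)\big)^++|\eta'e(x)|\Big).$$

Since $e$ has a finite-dimensional range, $e(X)=e(\mathcal X)$. Let $R:e(\mathcal X)\to X$ be a linear right inverse of $e$. If $x_j\in X$ and $x_j\to x\in K$, then the elements $x_j+R\,e(x-x_j)$ belong to $X\cap K$ and tend to $x$. For the second assertion, apply Hoffman's estimate [20] to the polyhedral cone $e(K)$ in $e(\mathcal X)$, and lift the correction by $R$.

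**2. Controls with a prescribed signature.** *Let $C_0>0$. Suppose that, for each $m$, the component of degree $m$ of $Z\in\mathfrak g_N$ has norm at most $C_0\theta^m$. Then on any interval of length $\delta$ there is a control $v$ with logarithmic signature $Z$ and $|v|\le C\theta/\delta$. The constant $C$ does not depend on $\theta$, $\delta$ or $Z$, and $v\in L_\infty$ can be chosen continuous in $Z$.*

Let $d=\dim\mathfrak g_N$. The fields $V_i$ are bracket generating. By the standard lemma used in proving the Chow–Rashevskii theorem [21, Chapter 3], some product
$$W(a)=\exp(a_1e_{i_1})\cdots\exp(a_de_{i_d})$$
has a nonsingular derivative at some point $a^*\in\mathbb R^d$. The map $a\mapsto W(a)W(a^*)^{-1}$ is then a diffeomorphism from a neighborhood of $a^*$ onto a neighborhood of the identity. Its value is the signature of a piecewise constant control on $[0,1]$ that is affine in $a$.

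This proves the claim for small $Z$ and $\theta=\delta=1$. Multiplying a control by a constant $\theta$ multiplies the component of degree $m$ by $\theta^m$, and a change of the time parameter preserves the signature. The general case follows.

**3. The Chen–Strichartz formula** [22]. *Let $g_1,\dots,g_r$ be smooth autonomous fields. Let $v$ be a control with $\|v\|_1\le C\theta$ and with logarithmic signature $Z$ of step $N$. Then, as $\theta\to0$, the endpoint of the solution of $\dot x=\sum v_ig_i(x)$ starting at $x_0$ is*
$$e^{g_Z}(x_0)+O(\theta^{N+1}),$$
*locally uniformly in $x_0$.*

Indeed, repeated integration of the equation expresses the endpoint as the sum of the iterated integrals of $v$ up to length $N$ times the corresponding iterated derivatives along the $g_i$. The remainder is $O(\|v\|_1^{N+1})$. These integrals are the coefficients of $\exp Z$ in the tensor algebra truncated at degree $N$. The Taylor expansion of $e^{g_Z}(x_0)$ therefore has the same terms up to that degree.

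## References

[1] A. Dmitruk, Second order conditions of the weak optimality for problems linear in the control, Commun. Optim. Theory 2026 (2026) 22.

[2] A.V. Dmitruk, Quadratic order conditions of a weak minimum for singular regimes in optimal control problems, Sov. Math. Dokl. 18 (1977) 418–422.

[3] B.S. Goh, Necessary conditions for singular extremals involving multiple control variables, SIAM J. Control 4 (1966) 716–731.

[4] E.S. Levitin, A.A. Milyutin, N.P. Osmolovskii, Conditions of higher order for a local minimum in extremal problems with constraints, Russian Math. Surveys 33 (1978) 97–168.

[5] A.V. Dmitruk, Quadratic conditions for a Pontryagin minimum in an optimum control problem linear in the control. I: A decoding theorem, Math. USSR-Izv. 28 (1987) 275–303.

[6] A.V. Dmitruk, Quadratic conditions for a Pontryagin minimum in an optimal control problem linear in the control. II: Theorems on weakening equality constraints, Math. USSR-Izv. 31 (1988) 121–141.

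[7] M.S. Aronna, J.F. Bonnans, A.V. Dmitruk, P.A. Lotito, Quadratic order conditions for bang-singular extremals, Numer. Algebra Control Optim. 2 (2012) 511–546.

[8] V.I. Gurman, Singular Optimal Control Problems, Nauka, Moscow, 1977 (in Russian).

[9] V.A. Dykhta, Conditions of a local minimum for singular regimes in systems with linear control, Autom. Remote Control 42 (1982) 1583–1587.

[10] F. Chittaro, G. Stefani, Minimum-time strong optimality of a singular arc: the multi-input non involutive case, ESAIM Control Optim. Calc. Var. 22 (2016) 786–810.

[11] M.S. Aronna, M. Motta, F. Rampazzo, A higher-order maximum principle for impulsive optimal control problems, SIAM J. Control Optim. 58 (2020) 814–844.

[12] M. Motta, M. Palladino, F. Rampazzo, Higher-order normality and no-gap conditions in impulsive control with $L^1$-control topology, arXiv:2603.06427.

[13] F. Boarotto, Strong Legendre regularity and short-time analysis of abnormal curves, arXiv:2610.10813.

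[14] A.A. Milyutin, Quadratic conditions of an extremum in smooth problems with a finite-dimensional image, In: Methods of the Theory of Extremal Problems in Economics, V.L. Levin (ed.), pp. 138–177, Nauka, Moscow, 1981 (in Russian).

[15] F. Boarotto, A. Lerario, Homotopy properties of endpoint maps and a theorem of Serre in subriemannian geometry, arXiv:1502.07452.

[16] K. Beauchard, F. Marbach, Quadratic obstructions to small-time local controllability for scalar-input differential systems, arXiv:1705.07991.

[17] K. Beauchard, F. Marbach, A unified approach of obstructions to small-time local controllability for scalar-input systems, arXiv:2205.14114.

[18] T. Gherdaoui, Quadratic obstructions to small-time local controllability for multi-input systems, arXiv:2412.17384.

[19] A. Bellaïche, The tangent space in sub-Riemannian geometry, In: Sub-Riemannian Geometry, Progr. Math. 144, pp. 1–78, Birkhäuser, Basel, 1996.

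[20] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[21] A. Agrachev, D. Barilari, U. Boscain, A Comprehensive Introduction to Sub-Riemannian Geometry, Cambridge Univ. Press, Cambridge, 2020.

[22] R.S. Strichartz, The Campbell–Baker–Hausdorff–Dynkin formula and solutions of differential equations, J. Funct. Anal. 72 (1987) 320–345.
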